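# THE MIZUNO–KOJIMA–TODD POTENTIAL-REDUCTION ALGORITHMS WITH LINE SEARCH AND $\nu=\sqrt n$ TAKE $\Theta(n^{3/2}L)$ ITERATIONS IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno, Kojima, and Todd bounded the number of iterations of two infeasible-interior-point potential-reduction algorithms by $O(n^{5/2}L)$. They obtained $O(nL)$ for a third, which adds centering steps and raises the potential parameter $\nu$ from $\sqrt n$ to $n$. We ask which of these two changes matters. Here $L$ is the logarithm of the required gap reduction, the data are real, and the starting point dominates an optimal solution up to a constant factor. For $\nu=\sqrt n$ and an exact or Armijo line search, we prove that all three algorithms take $\Theta(n^{3/2}L)$ iterations in the worst case. The lower bound holds for $1\le L\le 2^{\Omega(n)}$ and all large multiples $n$ of a fixed integer. With the Armijo rule and $\sqrt n\le\nu\le n$, the two algorithms without centering take $O(n^2L/\nu)$ iterations. This is sharp within a factor $\ln^2(nL)$ when $n$ is large and even, $L\le\exp(n^{1/5})$, and $\nu$ is at most a small multiple of $n/\ln(nL)$. Thus the centering steps are neither necessary nor sufficient for the $O(nL)$ bound.

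**Key words.** Linear Programming, Infeasible-Interior-Point Algorithm, Potential Function, Line Search, Lower Bound.

**AMS subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction.

Infeasible-interior-point algorithms apply Newton's method to the centering equations of a linear program without first finding a feasible point. Kojima, Megiddo, and Mizuno [6] proved global convergence of such an algorithm, and Zhang [17] and Mizuno [8] obtained polynomial bounds. These methods keep the iterates in a neighborhood of the path of centers. Mizuno, Kojima, and Todd [9] showed that a potential function can take the place of the neighborhood.

Let $A$ have $n$ columns and full row rank, and consider

$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.$$

An *interior point* is a triple $(x,y,z)$ with $x,z>0$. Write $g:=x^Tz$, and let $g^1$ be its initial value. In the algorithms of [9], the primal and dual residuals are always a common multiple $\theta$ of the initial ones. For $\nu\ge\sqrt n$ and $\gamma_1\in(0,1)$, the potential functions of [9] can then be written as

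$$\phi:=\nu\ln g+\Phi,\qquad \psi:=\phi-\ln\Big(1-\gamma_1\frac{\theta g^1}{g}\Big),\qquad\text{where}\quad \Phi:=-\sum_{i=1}^n\ln\frac{nx_iz_i}{g}\ge0 .$$

The first is the Tanabe–Todd–Ye function.

Algorithms I and II of [9] reduce $\phi$ and $\psi$, respectively. Their bound is $O(\nu(n+\nu)^2L)$ iterations, which is smallest at $\nu=\sqrt n$. Schork and Gondzio [11] obtain the same bound for an inexact version, and we know of no improvement. Algorithm III adds centering steps and needs only $O(nL)$ iterations, a gain that [9] attributes to those steps. But its analysis also changes $\nu$ to $n$. *Are the first two algorithms really slower, and if so, is it for lack of centering?*

We show that they are slower, and that the cause is the choice of $\nu$. The table summarizes the results, whose hypotheses are given in Section 2.

| Algorithms | $\nu$ | Line search | Bound in [9] | This paper |
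|---|---|---|---|---|
| I, II | $\sqrt n$ | exact or Armijo | $O(n^{5/2}L)$ | $\Theta(n^{3/2}L)$ |
| III | $\sqrt n$ | exact or Armijo | none | $\Theta(n^{3/2}L)$ |
| I, II | $n$ | Armijo | $O(n^3L)$ | $O(nL)$ |
| I, II | $\sqrt n$ to a small multiple of $n/\ln(nL)$ | Armijo | $O(\nu n^2L)$ | $n^2L/\nu$, within $\ln^2(nL)$ |

From a feasible start, potential reduction with $\nu=\sqrt n$ takes $O(\sqrt nL)$ iterations [7]. So on these algorithms an infeasible start costs a full factor of $n$. Other methods avoid this cost, such as the self-dual embedding [16]; see also Yang [15], who states an $O(\sqrt nL)$ bound for an arc-search method under additional assumptions. Our results concern the algorithms of [9], not the complexity of linear programming itself.

The closest earlier lower bounds are $\Omega(\sqrt nL)$ for several feasible potential-reduction algorithms (Bertsimas and Luo [3]), $\Omega(n^{1/3})$ for long-step primal-dual methods (Todd and Ye [12]), and a bound of order $n$ for Karmarkar's algorithm (Powell [10]). We know of no earlier lower bound, for a polynomial interior-point method with exact line search, that is superlinear in $n$ per digit of accuracy.

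Our hard problems use a hyperbolic analogue of the rotate-and-reflect construction of Ben-Tal and Nemirovski [2]. Winding central paths were obtained by other means in [1, 4]. Our upper bound starts from the orthogonality relation used in [8, 9], but sums it over the iterations. For amortized analysis in a different interior-point setting, see Vladu [13].

Section 2 states the results, and Section 3 proves the upper bounds. Section 4 constructs the hard problems, which are analyzed in Sections 5 and 6. Section 7 discusses extensions and limitations.

## 2. The algorithms and the main results.

Put $q:=n+\nu$ and $\beta:=n/q$. At an interior point let

$$\mu:=\frac gq,\qquad w_i:=\frac{x_iz_i}{\mu},\qquad R:=\sum_{i=1}^n\frac{(1-w_i)^2}{w_i},$$

so that $\sum_iw_i=q$. The Newton direction solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i\quad(1\le i\le n).\tag{1}$$

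The derivative of $\phi$ along it is $-R$. With $P:=-\Delta x^T\Delta z/\mu$, a step of size $\alpha$ multiplies $\theta$ by $1-\alpha$ and multiplies $g$ by

$$m=m(\alpha):=1-\frac{\alpha\nu+\alpha^2P}{q}.\tag{2}$$

Let $f:=\phi$ in Algorithm I, and $f:=\psi$ in Algorithms II and III. A step size $\alpha\in(0,1]$ is *admissible* if it leads to an interior point and satisfies one further condition. In Algorithm I we require $m\ge1-\alpha$. In Algorithms II and III we require $g>\gamma_1\theta g^1$ at the new point.

Fix $\gamma_0\in(0,1]$, $\lambda\in(0,1)$, and $\rho,\epsilon>0$, and let $e$ be the vector of ones.

**Algorithms I, II, and III** [9]

**Step 1:** Set $(x,y,z):=(x^1,y^1,z^1):=\gamma_0\rho(e,0,e)$ and $\theta:=1$.

**Step 2:** Stop if $g\le\epsilon$.

**Step 3** (Algorithm III only)**:** If $\min_ix_iz_i<\lambda g/n$, take a centering step and return to Step 2.

**Step 4:** Solve (1), move by an admissible step size $\alpha$, update $\theta$, and return to Step 2.

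A centering step leaves $g$ and the residuals unchanged and reduces $\psi$ by at least $(1-\lambda)^2/4$. Such a step exists for every $\nu$ by [9, Lemma 12]. We omit the test in [9] that detects the absence of a solution. Every iterate satisfies $g\ge\gamma_1\theta g^1$, so the residuals are small at termination.

Write $f(\alpha)$ for the potential after a step of size $\alpha$, and fix $\eta\in(0,1/2]$. We consider two rules for Step 4.

- The *exact rule*, suggested in [9, Section 6(A)], minimizes $f(\alpha)$ over the admissible step sizes. If there is no minimizer, a minimizing sequence approaches a point with $g=\theta=0$, and we stop at that optimal solution.
- The *Armijo rule* takes the first admissible $\alpha$ among $1,\frac12,\frac14,\dots$ with $f(\alpha)\le f(0)-\eta\alpha R$. Backtracking of this kind is used for potential reduction in [14].

Throughout, $L:=\ln(g^1/\epsilon)\ge1$. Constants, including those in $O$ and $\Omega$, depend only on $\gamma_0,\gamma_1,\lambda,\eta$.

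**THEOREM 1.** *Let $\nu\ge\sqrt n$, and suppose that (P) and (D) have optimal solutions with $\|(x^*,z^*)\|_\infty\le\rho$.*

*(a) With either rule, Algorithms I, II, and III stop within $O(\nu(n+\nu)L)$ iterations.*

*(b) With the Armijo rule, Algorithms I and II stop within $O((n+\nu)^2L/\nu)$ iterations.*

The problems in the next two theorems have a real matrix $A$, with $b=0$ and $c=0$. They therefore satisfy the hypothesis of Theorem 1 for every $\rho$.

**THEOREM 2.** *There are constants $\tau>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $n$ be a multiple of $2N$, and suppose that*

$$\sqrt n\le\nu\le\tau n/\sqrt N,\qquad 1\le L\le2^{N/4}.$$

*Then there is a problem with $n$ variables on which Algorithms I, II, and III, with either rule, need $\Omega(N^{3/2}L)$ iterations.*

**THEOREM 3.** *There are constants $\tau'>0$ and $n_0$ with the following property. Let $n\ge n_0$ be even, and suppose that*

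$$\sqrt n\le\nu\le\tau' n/\ln(nL),\qquad 1\le L\le\exp(n^{1/5}).$$

*Then there is a problem with $n$ variables on which Algorithms I and II, with the Armijo rule, need $\Omega\big(n^2L/(\nu\ln^2(nL))\big)$ iterations.*

Fix an even integer $M_0\ge\tau^{-2}$. Theorem 1(a), together with Theorem 2 for $N=n/M_0$, gives our main conclusion.

**COROLLARY 4.** *Let $\nu=\sqrt n$, let $n$ be a sufficiently large multiple of $M_0$, and let $1\le L\le2^{n/(4M_0)}$. Over the problems covered by Theorem 1, the worst-case number of iterations of each of the three algorithms, with either rule, is $\Theta(n^{3/2}L)$.*

## 3. Analysis of the upper bounds.

Theorem 1 follows from three lemmas. We first note that

$$R\ge\frac{\nu^2}{q}+\beta\Phi\ge\frac12,\qquad R\min_iw_i\ge\frac14,\qquad \frac{\Delta x_i\Delta z_i}{\mu}\le\frac{(1-w_i)^2}{4w_i}.\tag{3}$$

For the first inequality, write $R=\sum_i1/w_i-n+\nu$ and apply $t\ge1+\ln t$ to $t=\beta^{-1}/w_i$. The second is a weak form of a lemma in [7]: use one term of $R$ if $\min_iw_i\le1/2$, and $R\ge1/2$ otherwise. The third follows from the last equation of (1), and it implies $P\ge-R/4$.

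**LEMMA 5.** *Let $Q:=\max\{R,P\}$ and $\bar\alpha:=1/(64Q)$. Every $\alpha\in(0,\bar\alpha]$ is admissible and satisfies $f'(\alpha)\le-R/2$.*

*Proof.* Let $h\in\mathbb R^{2n}$ list the ratios $\Delta x_i/x_i$ and $\Delta z_i/z_i$. By (1), the two ratios with index $i$ have sum $1/w_i-1$. Hence the sum of all their squares, weighted by $w_i$, is $R+2P\le3Q$. By (3), $\|h\|^2\le12QR$.

For $\alpha\le\bar\alpha$ we therefore have $\alpha\le1/32$, $\alpha\|h\|\le1/2$, and $\alpha|P|\le1/64$. So the new point is interior and $1-\alpha\le m\le1$. Moreover,

$$\phi'(\alpha)=-\frac{\nu+2\alpha P}{m}-\sum_j\frac{h_j}{1+\alpha h_j}\le-R-2\alpha P+2\alpha\|h\|^2\le-R+\frac{\alpha R}2+24\alpha QR\le-\frac R2 .$$

Finally, $m+(1-\alpha)m'\ge(1-\alpha)(1-(\nu+2\alpha P)/q)\ge0$. Thus $\theta/g$ is nonincreasing on $[0,\bar\alpha]$, so $\psi$ stays finite and $\psi'\le\phi'$. □

The next lemma shows that the decrease in the potential controls the step size. Its proof uses the convexity of a multiplicative potential, an idea that goes back to Iri and Imai [5].

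**LEMMA 6.** *With either rule, the step size $\alpha$ and the decrease $\delta:=f(0)-f(\alpha)$ satisfy*

$$\alpha\ge\frac1{128Q},\qquad \delta\ge\frac{\eta R}{128Q},\qquad \delta\ge\eta\alpha\Big(\frac{\nu^2}q+\beta\Phi\Big).$$

*Proof.* The first two inequalities follow from Lemma 5. For the Armijo rule, the third follows from (3).

For the exact rule, regard $f$ as a function of $\pi:=(p,\theta)$, where $p_i:=x_iz_i$. Up to a constant factor,

$$\Psi:=\exp(f/\nu)=g\,(g/G)^{k/\nu}.$$

Here $G$ is the geometric mean of $k$ positive linear functions of $\pi$: the $p_i$ and, when $f=\psi$, also $g-\gamma_1g^1\theta$. The expression $g^{1+k/\nu}G^{-k/\nu}$ is convex in $(g,G)$ and decreasing in $G$, and $G$ is concave in $\pi$. So $\Psi$ is convex and homogeneous of degree one.

The curve $\pi(\alpha)$ is quadratic, and direct calculation gives

$$\alpha\pi'(\alpha)=2(\pi(\alpha)-\tilde\pi),\qquad \tilde\pi:=\Big(p+\frac\alpha2(\mu e-p),\ \big(1-\frac\alpha2\big)\theta\Big).$$

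The point $\tilde\pi$ has gap $\tilde g=(1-\alpha\nu/(2q))g$. Its ratio $\theta/g$ is at most the current one, so it lies in the domain of $\Psi$.

Step sizes slightly below the minimizer are admissible, so $f'(\alpha)\le0$. Therefore

$$\Psi(\pi(\alpha))=\nabla\Psi(\pi(\alpha))^T\pi(\alpha)\le\nabla\Psi(\pi(\alpha))^T\tilde\pi\le\Psi(\tilde\pi).$$

Now $\tilde p/\tilde g=(1-t)p/g+te/n$ with $t\ge\alpha\beta/2$. Since $\Phi$ is convex on the simplex and vanishes at $e/n$, we have $\Phi(\tilde p)\le(1-\alpha\beta/2)\Phi(p)$. Hence

$$f(\alpha)\le f(\tilde\pi)\le f(0)-\frac{\alpha\nu^2}{2q}-\frac{\alpha\beta\Phi}2.\qquad\square$$

By Lemma 6, the decrease can be small only when $P$ is large. We show that a large $P$ raises a bounded quantity. Define

$$Y:=(x-x^*)^T(z-z^*)/g,\qquad\Gamma:=4/(\gamma_0^2\gamma_1).$$

A superscript $+$ denotes a value at the next iterate.

**LEMMA 7.** *Every iterate has $-\Gamma\le Y\le1$. For a Newton step, put $E:=\alpha(|Y|+|Y^+|)$. Then*

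$$Y^+-Y\ge-\frac{\alpha R}{4q}-4\Gamma E.\tag{4}$$

*If $P\ge0$ and $\alpha\le1/(4\Gamma)$, then*

$$Y^+-Y\ge\frac{\alpha P}{2q}-E.\tag{5}$$

*Proof.* We have $gY=g-x^Tz^*-z^Tx^*\le g$. Let $\hat x:=x^1-x^*$, $\hat z:=z^1-z^*$, and

$$H:=\hat z^T(x-x^*)+\hat x^T(z-z^*)-\theta\,\hat x^T\hat z .$$

The vector $x-x^*-\theta\hat x$ lies in the null space of $A$, and $z-z^*-\theta\hat z$ lies in the range of $A^T$. Their orthogonality says that $gY=\theta H$.

Since $\|(\hat x,\hat z)\|_\infty\le\rho$ and $\|(x^*,z^*)\|_1\le n\rho$,

$$|Y|\le\frac\theta g\big(\rho\|(x,z)\|_1+2n\rho^2\big).\tag{6}$$

Inequality (9) of [9] states that $\theta\gamma_0\rho\|(x,z)\|_1\le2g/(\gamma_0\gamma_1)$ whenever $g\ge\gamma_1\theta g^1$. Since $g^1=n\gamma_0^2\rho^2$, we obtain $|Y|\le\Gamma$.

In the same way, $\Delta x+\theta\hat x$ is orthogonal to $\Delta z+\theta\hat z$. This says that $\theta(H^+-H)=\alpha Pg/q$. Multiplying by $(1-\alpha)/g$ gives $mY^+-(1-\alpha)Y=(1-\alpha)\alpha P/q$. By (2),

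$$Y^+-Y=\frac{\alpha P}q\big(1-\alpha+\alpha Y^+\big)+\alpha\Big(\frac\nu qY^+-Y\Big).\tag{7}$$

If $\alpha\le1/(4\Gamma)$, the first parenthesis lies in $[1/2,1]$. Then (5) follows, and so does (4) because $P\ge-R/4$. If $\alpha>1/(4\Gamma)$, then $|Y^+-Y|\le4\Gamma E$. □

*Proof of Theorem 1.* Consider any initial run of iterations that ends with $g>\epsilon$. We have $f\ge\nu\ln g$ throughout, and initially $f=\nu\ln g^1+O(1)$. So the total decrease is $O(\nu L)$. By Lemma 6, the Newton step sizes have sum

$$T=O(qL/\nu).$$

Call a Newton step *short* if $\delta<\min\{\eta/128,\ \eta/(8\Gamma)\}$. The other iterations, including all centering steps, number $O(\nu L)$.

For a short step, Lemma 6 gives $Q=P$, $\alpha P\ge1/128$, and $\alpha\le2\delta/\eta\le1/(4\Gamma)$. By (5), it raises $Y$ by at least $1/(256q)-E$. Also $\sum E\le2\Gamma T$. Let $K_s$ be the number of short steps.

For (a), every other iteration lowers $Y$ by at most $2\Gamma$. Hence $K_s/q=O(1+T+\nu L)$. This is $O(\nu L)$ because $q\le2\nu^2$.

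For (b), the Armijo rule gives $\sum\alpha R=O(\nu L)$. Applying (4) to the steps that are not short yields

$$K_s=O\Big(q+\nu L+q\sum E\Big)=O(q^2L/\nu).\tag{8}$$

□

## 4. A family of hard problems.

Fix integers $1\le d<N$ and real numbers $t_1,\dots,t_d$, and put $a_j:=\exp(t_j)$. For $(x,z)\in\mathbb R^N\times\mathbb R^N$ define

$$\xi_{d+1}:=\sum_{i>d}x_i,\quad\zeta_{d+1}:=z_N,\qquad \xi_j:=a_j\xi_{j+1}-z_j,\quad\zeta_j:=a_j^{-1}\zeta_{j+1}+z_j\quad(j=d,\dots,1).$$

Let $V$ be the subspace on which

$$z_{d+1}=\dots=z_N,\qquad x_j-z_j=\xi_j-\zeta_j\quad(1\le j\le d).$$

On $V$ we have $\xi_{j+1}\zeta_{j+1}=(\xi_j+z_j)(\zeta_j-z_j)=\xi_j\zeta_j-x_jz_j$, and hence

$$g_j:=\xi_j\zeta_j=\sum_{i\ge j}x_iz_i\qquad(1\le j\le d+1).\tag{9}$$

The numbers $\xi_1,\zeta_1,z_1,\dots,z_d,x_{d+2},\dots,x_N$ are coordinates on $V$. So the subspace $V_0\subset V$ defined by $\zeta_1=0$ has dimension $N$, and $x^Tz=0$ on it. By polarization, $V_0^\perp=\{(z,x):(x,z)\in V_0\}$.

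At a positive point of $V$, all $\zeta_j$ are positive, and so are all $\xi_j$ by (9). Put

$$\omega_j:=\tfrac12\ln(\xi_j/\zeta_j),\qquad u_j:=\tfrac12\ln(x_j/z_j).$$

The defining equations give, for $j\le d$,

$$\begin{aligned}\sqrt{x_jz_j}\,\sinh u_j&=\sqrt{g_j}\,\sinh\omega_j,\\ \sqrt{x_jz_j}\,\cosh u_j&=\sqrt{g_{j+1}}\,\sinh(\omega_{j+1}+t_j),\\ \sqrt{g_j}\,\cosh\omega_j&=\sqrt{g_{j+1}}\,\cosh(\omega_{j+1}+t_j).\end{aligned}\tag{10}$$

Thus $\omega_{j+1}$ is a smoothed version of $|\omega_j|-t_j$.

For any $\xi_1,\zeta_1>0$, the space $V$ contains a *center*, that is, a positive point with all products $x_iz_i$ equal to $\xi_1\zeta_1/N$. To find it, choose $x_j,z_j>0$ with the required difference and product for $j=1,\dots,d$ in turn. At each stage $\xi_{j+1}>0$ and $\xi_{j+1}\zeta_{j+1}=(N-j)\xi_1\zeta_1/N>0$. Finally, take the remaining $x_i$ equal.

**The linear program.** Let $(x^\circ,z^\circ)$ be the center with $\xi_1=\zeta_1=\sqrt N$, so that $x_i^\circ z_i^\circ=1$. Let $U$ be the image of $V_0$ under componentwise division by $(x^\circ,z^\circ)$. This scaling preserves every product $x_iz_i$, so $U^\perp$ is again obtained from $U$ by exchanging the two halves.

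For $n=2MN$, choose $A$ whose null space is the direct sum of $M$ copies of $U$. Set $b=0$ and $c=0$.

Suppose that the primal vector consists of $M$ scaled copies of a positive $(x,z)\in V$, and that the dual slack consists of the same copies with their halves exchanged. This holds initially, with $(x,z)=\gamma_0\rho(x^\circ,z^\circ)$ and $\omega_1=0$. Consider the square system

$$(x+\Delta x,z+\Delta z)\in V_0,\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i\quad(1\le i\le N).\tag{11}$$

It is nonsingular because $x^Tz$ vanishes on $V_0$, and its solution, copied in the same way, solves (1). So Newton steps preserve this form. By symmetry they also preserve $x_{d+1}=\dots=x_N$.

From now on $x$, $z$, and $w$ are these $N$-vectors. Put $\nu_0:=\nu/(2M)$ and $q_0:=N+\nu_0$. Then $\mu=x^Tz/q_0$ and $\beta=N/q_0$. Let $\phi_0,\Phi_0,R_0$ be the analogues of $\phi,\Phi,R$ with $(N,\nu_0)$ in place of $(n,\nu)$. Then

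$$\Phi=2M\Phi_0,\qquad R=2MR_0,\qquad \phi=2M\phi_0+\text{constant}.$$

By (11), $\Delta\zeta_1=-\zeta_1$. By (9) and (11), $\zeta_1\Delta\xi_1+\xi_1\Delta\zeta_1=(\beta-1)\xi_1\zeta_1$. Hence $\Delta\xi_1=\beta\xi_1$, and

$$m=(1-\alpha)(1+\alpha\beta),\qquad \omega_1^+-\omega_1=\tfrac12\ln\frac{1+\alpha\beta}{1-\alpha}.$$

In particular, $\alpha=1$ is never admissible. We always take $\nu\le n$, so that $\beta\ge1/2$. For $\alpha\le1/2$ we then have

$$m\ge\tfrac12,\qquad -\ln m\le2\alpha\min\{1,\ \nu_0/N+\alpha\},\qquad \tfrac12\alpha\le\omega_1^+-\omega_1\le\tfrac32\alpha.\tag{12}$$

Each step divides $\theta g^1/g\le1$ by $1+\alpha\beta$. So $\psi-\phi$ falls by at most $\gamma'\alpha$, where $\gamma':=\gamma_1/(1-\gamma_1)$. For either potential, therefore,

$$\phi_0-\phi_0^+\ge(\delta-\gamma'\alpha)/(2M).\tag{13}$$

When studying a single step we may, by homogeneity, normalize $\mu=1$. Then $w_i=x_iz_i$. Define

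$$s_j:=\frac12\Big(\frac{\Delta\xi_j}{\xi_j}+\frac{\Delta\zeta_j}{\zeta_j}\Big),\qquad v_j:=\frac12\Big(\frac{\Delta\xi_j}{\xi_j}-\frac{\Delta\zeta_j}{\zeta_j}\Big),\qquad \bar w_j:=\frac{g_{j+1}}{N-j}.$$

**LEMMA 8.** *We have $v_1=(1+\beta)/2$ and $2s_j=(N-j+1)/g_j-1$. For $j\le d$,*

$$v_{j+1}=v_j\tanh u_j+\kappa_j,\qquad|\kappa_j|\le\frac{|1-w_j/\bar w_j|}{2\sqrt{g_jw_j}}.$$

*Moreover, $D:=-\sum_{j\le d}\Delta x_j\Delta z_j\ge N-q_0v_{d+1}^2$.*

*Proof.* The value of $v_1$ was found above, and that of $s_j$ follows from (9) and (11). On $V$ we have

$$\xi_j+\zeta_j=a_j\xi_{j+1}+a_j^{-1}\zeta_{j+1},\qquad x_j+z_j=a_j\xi_{j+1}-a_j^{-1}\zeta_{j+1}.$$

Applying the first identity to the direction gives

$$s_j(\xi_j+\zeta_j)+v_j(x_j-z_j)=s_{j+1}(\xi_j+\zeta_j)+v_{j+1}(x_j+z_j).$$

So $\kappa_j=(s_j-s_{j+1})(\xi_j+\zeta_j)/(x_j+z_j)$. The bound on $\kappa_j$ follows from

$$2(s_j-s_{j+1})=\frac{1-w_j/\bar w_j}{g_j},\qquad \Big(\frac{\xi_j+\zeta_j}{x_j+z_j}\Big)^2=1+\frac{4g_{j+1}}{(x_j+z_j)^2}\le\frac{g_j}{w_j}.$$

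Finally, (9) applied to the direction gives

$$D=-\Delta\xi_1\Delta\zeta_1+\Delta\xi_{d+1}\Delta\zeta_{d+1}=N+g_{d+1}(s_{d+1}^2-v_{d+1}^2).\qquad\square$$

## 5. The lower bound for all three algorithms.

We now prove Theorem 2. We choose the $t_j$ so that $u_d$ oscillates about $\sqrt N$ times per unit increase of $\omega_1$. The line search keeps the iterates nearly centered, so they must follow every oscillation. Doing so erodes the product $x_dz_d$, which a Newton step restores only in proportion to $\alpha$. This will force an average step size of $O(1/N)$.

Let $2\le d\le N/2$, and for $j<d$ put

$$F_j(\omega):=\operatorname{arcosh}\Big(\sqrt{\tfrac{N-j+1}{N-j}}\,\cosh\omega\Big).$$

This function is even, increasing on $[0,\infty)$, and $1$-Lipschitz. Also $F_j(\omega)\ge|\omega|$ and $F_j(0)\le2/\sqrt N$.

Set $r_d:=2/\sqrt N$ and $t_d:=0$. For $j=d-1,\dots,1$ define $r_j>0$ and $t_j$ by

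$$F_j(r_j)-F_j(0)=2r_{j+1},\qquad t_j:=F_j(0)+r_{j+1}.$$

Then $2r_{j+1}\le r_j\le2r_{j+1}+r_d$, so

$$r_j\ge2^{d-j+1}/\sqrt N,\qquad r_1\le2^{d+1}/\sqrt N.\tag{14}$$

Write $\bar\omega_j$ and $\bar u_j$ for the values of $\omega_j$ and $u_j$ at a center with a given $\omega_1$. By (10),

$$\bar\omega_{j+1}=F_j(\bar\omega_j)-t_j,\qquad \sinh\bar u_j=\sqrt{N-j+1}\,\sinh\bar\omega_j .$$

The map $F_j-t_j$ sends each half of $[-r_j,r_j]$ monotonically onto $[-r_{j+1},r_{j+1}]$. Hence, as $\omega_1$ runs through $[0,r_1]$, the value $\bar\omega_d$ sweeps across $[-r_d,r_d]$ exactly $2^{d-2}$ times. For large $N$ we have $|\bar u_d|\le2$ throughout, and $|\bar u_d|>1.1$ when $\bar\omega_d=\pm r_d$.

**LEMMA 9.** *For $\omega_1\in[0,r_1]$, the sum $\sum_{j\le d}\cosh^{-2}\bar u_j$ is bounded by an absolute constant.*

*Proof.* The Lipschitz property gives

$$r_{i+1}-|\bar\omega_{i+1}|=\min\{F_i(\bar\omega_i)-F_i(0),\ F_i(r_i)-F_i(\bar\omega_i)\}\le\min\{|\bar\omega_i|,\ r_i-|\bar\omega_i|\}.$$

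So $|\bar\omega_i|+|\bar\omega_j|\ge r_j$ whenever $i<j$. By (14), for each integer $k\ge0$, at most one index $j\le d-k$ has $\sqrt N|\bar\omega_j|<2^k$. Thus at most $k+1$ indices have this property. Since $\cosh^2\bar u_j\ge1+N\bar\omega_j^2/2$, the sum is $O\big(\sum_k(k+1)4^{-k}\big)$. □

**LEMMA 10.** *There are absolute constants $\Phi_*,C_1>0$ such that the following holds for large $N$ and $\nu_0\le\sqrt N$. Let a positive point of $V$ have $\Phi_0\le\Phi_*$. Then all $w_i$ lie in $[1/2,2]$. If also $\omega_1\in[0,r_1]$, then $|u_j-\bar u_j|\le0.1$ for all $j\le d$, and every $\alpha\in(0,1]$ that keeps the point nonnegative along its Newton direction is at most $C_1/\sqrt N$.*

*Proof.* Let $\ell(t):=t-1-\ln t$. Then $\Phi_0=\sum_i\ell(\beta w_i)$. For small $\Phi_*$ this gives $w_i\in[1/2,2]$ and $\sum_i(w_i-1/\beta)^2=O(\Phi_0)$.

Let $(\bar x,\bar z)$ be the center with the same $\xi_1$ and $\zeta_1$. By (9), $(x-\bar x)^T(z-\bar z)=0$, which means that $\sum_i(x_i/\bar x_i+z_i/\bar z_i)=2N$. Therefore

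$$\sum_i\big[\ell(x_i/\bar x_i)+\ell(z_i/\bar z_i)\big]=\Phi_0 .$$

For small $\Phi_*$ this gives $|u_j-\bar u_j|\le0.1$.

Normalize $\mu=1$. We have $g_j\ge N/4$ and $\sum_i|w_i-1/\beta|=O(\sqrt{N\Phi_0})$. It follows that $|\bar w_j-1/\beta|=O(\sqrt{\Phi_0/N})$, and Lemma 8 gives

$$\sum_{j\le d}|\kappa_j|=O(\sqrt{\Phi_0}).$$

Let $j$ be the first index with $|u_j|\le3$. It exists because $|u_d|\le2.1$. For $i<j$ we have $\tanh^2u_i\ge\exp(-2\cosh^{-2}u_i)$. By Lemma 9, the product $\prod_{i<j}|\tanh u_i|$ is at least an absolute positive constant. By Lemma 8, the same is true of $|v_j|$ once $\Phi_*$ is small enough.

The numbers $\alpha\Delta x_j/x_j$ and $\alpha\Delta z_j/z_j$ are at least $-1$, and their sum is $\alpha(1/w_j-1)\le1$. So both have absolute value at most $2$. Also

$$\Delta x_j-\Delta z_j=s_j(x_j-z_j)+v_j(\xi_j+\zeta_j),\qquad|s_j|\le\tfrac12.$$

Hence $\alpha|v_j|(\xi_j+\zeta_j)\le3(x_j+z_j)\le6\sqrt2\cosh3$. Since $\xi_j+\zeta_j\ge2\sqrt{g_j}\ge\sqrt N$, the bound on $\alpha$ follows. □

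Decrease $\Phi_*$, if necessary, so that $\Phi_*\le\ell(\lambda)$. Then $\Phi_0\le\Phi_*$ implies $\min_i\beta w_i\ge\lambda$, and Algorithm III takes no centering step. Choose $\tau\le1$ so that

$$\gamma'\tau^2+2\tau(\tau+C_1)\le\eta\Phi_*/2.$$

The hypotheses of Theorem 2 give $\nu_0\le\tau\sqrt N$ and $1/(2M)=N/n\le\tau^2$.

**LEMMA 11.** *If an iterate has $\Phi_0\le\Phi_*$ and $\omega_1\in[0,r_1]$, then with either rule $\Phi_0\le\Phi_*$ holds on the whole segment to the next iterate.*

*Proof.* By Lemma 10, $\alpha\le C_1/\sqrt N\le1/2$. We have $\Phi_0^+-\Phi_0=\phi_0^+-\phi_0-\nu_0\ln m$. Lemma 6, (12), and (13) therefore give

$$\Phi_0^+\le\Big(1-\frac{\eta\alpha}2\Big)\Phi_0+\alpha\Big[\frac{\gamma'}{2M}+2\nu_0\Big(\frac{\nu_0}N+\alpha\Big)\Big]\le\Big(1-\frac{\eta\alpha}2\Big)\Phi_*+\frac{\eta\alpha}2\Phi_*=\Phi_*.$$

For $t\in[0,1]$, the vector of products satisfies

$$p(t\alpha)=t^2p(\alpha)+(1-t)(1+t-\alpha t)\,p(0)+\alpha t(1-t)\mu e .$$

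The coefficients are nonnegative. The set of $p$ with $\Phi_0\le\Phi_*$ is a convex cone, by concavity of the geometric mean. This proves the lemma. □

*Proof of Theorem 2.* Consider the steps that start from a point with $\omega_1\le r_1$, and let $T$ be the sum of their sizes. Initially $\Phi_0=0$, so Lemmas 10 and 11 apply to all of them.

By (12), $T\le2r_1+1$. When $r_1\ge1$, these steps reduce $\ln g$ by at most

$$2(\tau+C_1)T/\sqrt N\le C_2r_1/\sqrt N$$

for a constant $C_2\ge1$. Let $d$ be the largest integer with $C_22^{d+1}<NL$. For large $N$ we have $2\le d\le N/2$ and $r_1\ge1$. By (14), the reduction in $\ln g$ is less than $L$. Thus the algorithm cannot stop until $\omega_1$ exceeds $r_1$. Let $K$ be the number of steps that this takes.

Along the polygonal path of the iterates, $\omega_1$ increases continuously. The path therefore passes through $2^{d-2}+1$ points at which $\bar\omega_d=\pm r_d$ with alternating signs. By Lemmas 10 and 11, $|u_d|\ge1$ at these points, also with alternating signs. On each segment $x_d/z_d$ is a ratio of affine functions, so $u_d$ is monotone there. Summing over the $K$ steps,

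$$\sum|u_d^+-u_d|\ge2^{d-1}.\tag{15}$$

On the other hand, (11) gives $x_d^+/x_d+z_d^+/z_d=2+\alpha(1/w_d-1)$, while the product of these two ratios is $mw_d^+/w_d$. Hence

$$\cosh(u_d^+-u_d)=\Big(1+\frac\alpha2\Big(\frac1{w_d}-1\Big)\Big)\sqrt{\frac{w_d}{m\,w_d^+}}.$$

Since $w_d,w_d^+\in[1/2,2]$ and $m\ge1/2$, the increments $u_d^+-u_d$ are bounded by an absolute constant. Take logarithms and sum. The terms in $\ln w_d$ telescope, and (12) gives

$$\sum\ln\cosh(u_d^+-u_d)\le\tfrac32T+\ln2 .$$

Thus $\sum(u_d^+-u_d)^2=O(r_1)$. By (14), (15), and the Cauchy–Schwarz inequality,

$$K=\Omega(4^d/r_1)=\Omega(2^d\sqrt N)=\Omega(N^{3/2}L).\qquad\square$$

## 6. The lower bound for larger $\nu$.

For larger $\nu$ the iterates need not stay nearly centered. To prove Theorem 3, we choose the $t_j$ so that the first $d$ products are eroded even far from the center.

Take $M=1$, so that $n=2N$. Put $t_j:=(3/4)^jnL$ for $j\ge0$, and let $d$ be the least integer with $t_{d-1}\le1/N$. Then $d=\Theta(\ln(nL))=O(n^{1/5})$. Define

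$$W:=\sum_{j\le d}w_j,\qquad B:=\sum_{j\le d}\frac1{w_j},\qquad W_*:=\frac{28d}{\eta^2},\qquad B_*:=\frac{10^{-4}N}{d}.$$

For small $\tau'$ and large $n$, the hypotheses of Theorem 3 give

$$q_0\le1.1N,\qquad W_*\le\min\{\nu_0,B_*\},\qquad 3d+\gamma'\le\nu_0\le\eta B_*/10 .$$

Since $\alpha=1$ is not admissible, the Armijo rule always has $\alpha\le1/2$. We again normalize $\mu=1$. If $W\le W_*$, then $N\le g_j\le1.1N$ for all $j\le d+1$.

**LEMMA 12.** *If $|\omega_1|\le t_0$, $W\le W_*$, and $B\le B_*$, then $D\ge N/3$.*

*Proof.* We have $\bar w_j\ge1$. By Lemma 8 and the Cauchy–Schwarz inequality,

$$\sum_{j\le d}|\kappa_j|\le\frac{\sqrt{dB}+\sqrt{dW}}{2\sqrt N}\le0.01 .$$

Suppose that $|\tanh u_j|>3/4$ for every $j\le d$. Then (10) gives

$$0<\sinh(\omega_{j+1}+t_j)\le\tfrac43\sqrt{1.1}\,\sinh|\omega_j|\le\sinh\big(\tfrac32|\omega_j|\big).$$

Since $\frac32t_{j-1}=2t_j$, induction shows that $|\omega_j|\le t_{j-1}$. In particular, $|\omega_d|\le1/N$. But $\sinh^2u_d>1$, so (10) gives $w_d<g_d\sinh^2\omega_d\le2/N$. This contradicts $B\le B_*$.

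Hence $|\tanh u_j|\le3/4$ for some $j$. Lemma 8 now gives $|v_{d+1}|\le0.76$ and $D\ge N-1.1(0.76)^2N\ge N/3$. □

**LEMMA 13.** *If $W\le W_*$ and $B>B_*$, the Armijo step satisfies $\alpha B\le12d/\eta^2$.*

*Proof.* We have $R_0\ge B-2d$. So the Armijo condition and (13) give

$$\eta\alpha(B-2d)\le\gamma'\alpha-\nu_0\ln m+\sum_{i=1}^N\ln(w_i^+/w_i).\tag{16}$$

By (11) and the arithmetic-geometric mean inequality,

$$mw_i^+/w_i\le\big(1+\alpha(1/w_i-1)/2\big)^2 .$$

Using (12) and $\ln(1+t)\le\sqrt t$, the terms with $i\le d$ in (16) sum to at most $2\alpha d+\sqrt{2d\alpha B}$.

For $i>d$, all $w_i$ equal $(q_0-W)/(N-d)\ge1$. So $w_i^+/w_i$ is at most $1/m$, and it is also at most $q_0/(q_0-W)$. These terms therefore sum to at most $2\alpha\nu_0+\min\{W,2N\alpha^2\}$. Altogether,

$$\eta\alpha B\le5\nu_0\alpha+\sqrt{2d\alpha B}+\min\{W,2N\alpha^2\}.$$

Now $5\nu_0\le\eta B/2$ and $\sqrt{2d\alpha B}\le\eta\alpha B/4+2d/\eta$. Hence

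$$\alpha B\le\frac{8d}{\eta^2}+\frac4\eta\min\{W,2N\alpha^2\}.$$

The first entry of the minimum shows that $\alpha B=O(d)$, so $\alpha=O(d^2/N)$. The second entry is then $O(d^4/N)$, which is at most $1$ for large $n$. The lemma follows. □

*Proof of Theorem 3.* Let $T_0:=NL/(6\nu_0)$, which is at least $2$ for small $\tau'$. Ignore the stopping test for the moment, and run the algorithm until the sum $T$ of its step sizes first reaches $T_0$. Let $K$ be the number of steps taken; if $T$ never reaches $T_0$, the estimates below apply to every initial part of the run. By (12), $0\le\omega_1\le t_0$ throughout.

Summing the first $d$ products gives $mW^+=(1-\alpha)W+\alpha d-\alpha^2D$, that is,

$$(1+\alpha\beta)W^+=W+\frac{\alpha d-\alpha^2D}{1-\alpha}.$$

Suppose that $W\le W_*$, as is true initially. If $B\le B_*$, Lemma 12 applies. If $B>B_*$, then (3) gives $D\ge-(B+W)/4\ge-B/2$, and Lemma 13 applies. In the two cases we obtain

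$$\Big(1+\frac\alpha2\Big)W^+\le W+\frac\alpha2W_*-\begin{cases}N\alpha^2/3&\text{if }B\le B_*,\\0&\text{if }B>B_*.\end{cases}$$

Thus $W\le W_*$ persists. Summing this inequality, the steps with $B\le B_*$ have $\sum\alpha^2=O(d(T+1)/N)$. Each remaining step has $\alpha=O(d^2/N)$ by Lemma 13. Hence

$$\sum\alpha^2=O(d^2(T+1)/N).$$

Since $d^2=o(\nu_0)$, (12) shows that $\ln g$ falls by at most $3\nu_0(T+1)/N$. This is less than $L$, because $T\le T_0+1/2$. So the stopping test is not met during these steps, and $K$ is finite by Theorem 1. Finally,

$$K\ge\frac{T^2}{\sum\alpha^2}=\Omega\Big(\frac{NT_0}{d^2}\Big)=\Omega\Big(\frac{n^2L}{\nu\ln^2(nL)}\Big).\qquad\square$$

## 7. Concluding remarks.

**(A) The choice of $\nu$.** The bound $O(\nu(n+\nu)^2L)$ of [9] favors the smallest permitted $\nu$. Theorems 1 and 3 reverse this advice. With the Armijo rule, and up to logarithmic factors, the worst case of Algorithms I and II improves in proportion to $\nu$ until $\nu$ is almost $n$.

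The reason is visible in Section 4. A short step reduces the infeasibility at rate $1$, but reduces the gap only at rate about $\nu/n$. The algorithm must therefore remove $n/\nu$ digits of infeasibility for each digit of gap. On our problems, each of those digits costs about $n$ iterations.

**(B) The nature of the hard problems.** Our examples have no feasible interior point, and their coefficients are real numbers whose range grows with $L$. The parameter $L$ in the lower bounds measures accuracy. We make no lower-bound claim in terms of the input length.

For Algorithms I and II with the Armijo rule, some lack of interior is unavoidable in such examples. In addition to the hypothesis of Theorem 1, suppose that there is a feasible $(x',y',z')$ with all components of $x'$ and $z'$ in $[\sigma,\rho]$, where $\sigma>0$. The vectors $x-\theta x^1-(1-\theta)x'$ and $z-\theta z^1-(1-\theta)z'$ are orthogonal, which gives

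$$\gamma_0\sigma\|(x,z)\|_1\le g+n\rho^2 .$$

By (6), $|Y|=O(\theta\exp(L)\rho/\sigma)$ before termination. Also $|Y|\le\Gamma$, and $\theta\le\exp(-T')$, where $T'$ is the sum of the step sizes so far. Hence $\sum E=O(L+\ln(\rho/\sigma))$. The first bound in (8) then gives

$$O\big((n+\nu)(L+\ln(\rho/\sigma))\big)$$

iterations for every $\nu\ge\sqrt n$.

**(C) Monotone linear complementarity problems.** Theorem 1 extends to the versions of Algorithms I and II in [9, Section 6(E)], where the norm estimate used in Lemma 7 is shown to remain valid. The two orthogonality relations become the inequalities

$$(x-x^*)^T(z-z^*)\ge\theta H,\qquad \theta(H^+-H)\ge\alpha Pg/q .$$

Define $Y:=\theta H/g$. Then $-\Gamma\le Y\le1$ still holds, and (7) holds with "$\ge$". The rest of Section 3 is unchanged.

**(D) What remains open.** For $\nu$ much larger than $\sqrt n$, our bounds do not match for the exact rule or for Algorithm III. In particular, we have not proved $O(nL)$ for Algorithms I and II with the exact rule at $\nu=n$. Nor have we excluded that centering helps at intermediate values of $\nu$.
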